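# Two Moments Decide What Can Be Learned Efficiently under Non-convex Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for training wide neural networks under non-convex constraints usually compare the output with the best network that satisfies a convex surrogate of the constraints. We ask what can be guaranteed against the networks that satisfy the constraints themselves. For networks within distance $D$ of initialization, order $D^2$ examples are statistically sufficient. At this sample size we characterize what efficient learners can achieve, for every objective and every system of constraints on tuples of individuals. The answer is a semidefinite relaxation that retains only the means and covariances of the network's scores. A polynomial-time algorithm attains it on every data distribution. For binary classification with group constraints, no polynomial-time learner improves on it under the noisy XOR assumption. In general, improving on it with $D^{3-\delta}$ examples would solve a testing problem on which we prove that low-degree polynomials fail. As an application we find the computational price of determinism. If a network with confident scores separates a fraction $t$ of similar pairs, a stochastic classifier can match it, while the efficient deterministic guarantee is $(2/\pi+o(1))\sqrt t$.

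## 1 Introduction

A deployed classifier often has to meet requirements besides accuracy. Its recall may have to agree across groups, its acceptance rate may be fixed by a budget, and it may have to treat similar people alike. These requirements are non-convex and discontinuous in the scores of the model.

Chen, Wang and Kolar [7] showed that projected stochastic gradient descent on a wide two-layer network produces a stochastic classifier that nearly satisfies group constraints of this kind. Their work leaves two questions open. First, its benchmark is the best network that satisfies convex upper bounds on the constraints. Such networks form a subset of the feasible ones, possibly an empty subset. How much better can an efficient method do? Second, the output is randomized, and [7] closes by asking for efficient ways to reduce the randomness while respecting individual fairness. What does a deterministic classifier cost?

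We address both questions at the statistically optimal sample size. There are three contributions.

First, we give one algorithm for all objectives and constraints, with a stochastic and a deterministic version. It needs no convexity, continuity or optimization oracle. Its only distributional requirement is that the benchmark network have scores of bounded mean square.

Second, we give matching lower bounds for learners that may output any classifier. The main new tool shows that any two laws with the same mean and variance are, approximately, the laws of one polynomial of degree below $K/2$ on the two halves of the cube $\{\pm1\}^K$. This turns every gap instance of the relaxation for binary classification into a reduction from noisy XOR.

Third, we evaluate the characterization in two cases. We obtain the exact efficiently attainable error when a network has few margin violations, and the leading constant in the price of determinism.

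### 1.1 Related Work

**Non-convex constrained learning.** Lagrangian methods rely on an optimization oracle [1] or compete with a surrogate-feasible benchmark [7, 9, 24]. Woodworth et al. [30] derived from random XOR that minimizing the hinge loss under equalized odds is hard. Hu et al. [18] handle non-convex group constraints through level-set multiaccuracy, which requires auditing the level sets of the hypotheses. These works do not determine the best efficient guarantee.

**Derandomization.** Cotter, Gupta and Narasimhan [8] derandomize classifiers by hashing. Wu, Chen and Liu [31] use locality-sensitive hashing to retain some individual fairness in the sense of [13]. We study how closely an efficient learner can match a deterministic network that is known to exist.

**Semidefinite relaxations.** Raghavendra [26] proved that a basic semidefinite program is optimal for every constraint satisfaction problem under the Unique Games Conjecture. Our theorem is an analogue for learning. We borrow the projection and folding of variables from Raghavendra and Steurer [27]. The idea of decorrelating a solution to meet global constraints is from [4, 28]. The bias-preserving rounding of Section 4 is due to Raghavendra and Tan [28], who obtained $O(\sqrt t)$ for graph bisection. In our setting the domain is infinite, the classifier must generalize, and no unique games are used. Barak, Kindler and Steurer [3] proposed as a hypothesis that the basic relaxation is optimal on random instances of every predicate. We derive our statement for binary tasks from XOR alone.

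**Samples versus computation.** Halfspaces over 2-sparse vectors can be learned efficiently with nearly optimal sample size, whereas 3-sparse vectors appear to require more [11, 17]. For Gaussian inputs, hidden directions whose first two moments match the Gaussian ones are a known source of hardness [10, 12]. Proposition 6 is a standard computation of that kind [21].

### 1.2 Notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $W_2$ for the quadratic Wasserstein distance, and $\operatorname{avg}$ for a uniform average. Standard basis vectors are $\mathbf e_i$, and $\xi_I=\prod_{i\in I}\xi_i$. The letter $C$ denotes constants that depend only on the task and on the accuracy $\varepsilon\in(0,1]$. As is customary, we ignore numerical precision in solving convex programs.

### 1.3 Organization

Section 2 defines the learning problem, the relaxation and the algorithm. Section 3 states the main results, Section 4 applies them, and Section 5 concludes. The proofs are in the Appendix.

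## 2 Problem Setup

### 2.1 Optimization Formulation

Fix an arity $k$ and finite sets $\mathcal T$ of types, $\mathcal G$ of groups and $\mathcal O$ of outputs. Let $\mathcal X$ be the unit ball of $\mathbb R^d$. An *example* $(\tau,x_1,\dots,x_k)\in\mathcal T\times\mathcal X^k$ is drawn from an unknown distribution $\mathcal D$. The type $\tau$ records the groups of the $k$ members and any labels.

A *deterministic classifier* is a map $\mathcal X\times\mathcal G\to\mathcal O$, applied to each member separately. Its *decision law* is the joint law of $\tau$ and the $k$ outputs. A *stochastic classifier* is a distribution over deterministic ones, and its decision law is the average of theirs. The *score law* of $f:\mathcal X\to\mathbb R$ is the law of $(\tau,f(x_1),\dots,f(x_k))$. The *power* of a law of $(\tau,Y)$ on $\mathcal T\times\mathbb R^k$ is $\mathbb E|Y|^2/k$.

A *task* consists of a number $B$, a set $\mathcal P$ of score laws of power at most $B$, and a set $\mathcal S$ of decision laws. The set $\mathcal P$ says what some network achieves, and $\mathcal S$ says what the learner must achieve. Both are arbitrary nonempty sets.

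To allow small errors, define
$$\operatorname{dist}(\mu,\mu')=\inf\ \mathbb E\min\{1,\ \mathbb 1\{\tau\ne\tau'\}+|Y-Y'|\},$$
where the infimum is over couplings. Let $\mathcal P^\varepsilon$ contain the laws of power at most $B+\varepsilon$ within distance $\varepsilon$ of $\mathcal P$. Let $\mathcal S^\varepsilon$ contain the laws within total variation distance $\varepsilon$ of $\mathcal S$.

### 2.2 Concrete Examples

**Group constraints.** Take $k=1$, and let $\tau$ consist of a group and a label $z\in\{\pm1\}$. We call such a task *binary*. Bounds on a loss, demographic parity, equal opportunity, equalized odds and the F-score are all conditions on the score law or the decision law.

**Several distributions.** The formulation of [7] takes expectations under distributions $\mathcal D_0,\dots,\mathcal D_K$. Mix them and record the index in $\tau$. The set $\mathcal P$ may then be defined by the true constraints or by their surrogates.

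**Individual fairness.** Take $k=2$, and let an example be a pair of similar people. The probability that they receive different outputs can be constrained together with any group rates.

### 2.3 Prediction Model: Two-layer Neural Network

We use the network of [7],
$$y(\theta;x)=\frac1{\sqrt m}\sum_{i=1}^m b_i\max\{0,\langle a_i,x\rangle\},\qquad\theta=(a_1,\dots,a_m),$$
with the usual paired initialization. The width $m$ is even and $b_i=(-1)^i$. The vectors $a^0_{2i-1}=a^0_{2i}$ are drawn from $N(0,I_d/d)$ independently over $i$, so $y(\theta^0;\cdot)=0$.

For $D\ge1$ let $\Theta=\{\theta:|\theta-\theta^0|\le D\}$. The tangent feature $\phi(x)=\nabla_\theta y(\theta^0;x)$ has norm at most one. A *tangent model* is a function $\langle\beta,\phi(\cdot)\rangle$.

A learner receives $\theta^0$ and independent examples. It *solves* $(\mathcal P,\mathcal S)$ if, for every $\mathcal D$, the following event has probability at most $1/4$: some network in $\Theta$ has score law in $\mathcal P$, but the output has decision law outside $\mathcal S$. The learner is *efficient* if it and its output run in time polynomial in $m$, $d$ and the sample size.

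### 2.4 A Two-moment Relaxation and its Optimization Procedure

A *moment system* $\mathcal M$ consists of the following data.

- A finite set $V$ of *profiles*. Each $v\in V$ has a group, a mean $u_v\in\mathbb R$ and a vector $w_v$ in a common Euclidean space.
- A distribution on finitely many *edges*. An edge $e$ has a type $\tau_e$, profiles $v_1,\dots,v_k$ whose groups agree with $\tau_e$, and a random vector $Y_e\in\mathbb R^k$ with
$$\mathbb EY_{e,i}=u_{v_i},\qquad\operatorname{Cov}(Y_{e,i},Y_{e,j})=\langle w_{v_i},w_{v_j}\rangle .$$

The score law of $\mathcal M$ is the law of $(\tau_e,Y_e)$. In a binary task, the score at a profile may thus depend on the label in any way that preserves its mean and variance.

A *rounding* is a measurable map $\alpha:V\times\mathbb R^N\to\mathcal O$, for some $N$. Its decision law is the law of
$$\big(\tau_e,\ \alpha(v_1,Gw_{v_1}),\dots,\alpha(v_k,Gw_{v_k})\big),$$
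where $G$ is an independent standard Gaussian matrix with $N$ rows. Let $\operatorname{Det}(\mathcal M)$ be the set of these laws, and let $\operatorname{Sto}(\mathcal M)$ be its convex hull. Conditioning on $G$ shows that $\operatorname{Sto}(\mathcal M)$ is the convex hull of the decision laws of *tables* $V\to\mathcal O$. We write $\operatorname{Rnd}$ for $\operatorname{Det}$ or $\operatorname{Sto}$, according to the kind of classifier required.

The algorithm fits a moment system to the sample. Laws of bounded power form a totally bounded set. We may therefore fix a finite set $\mathcal N$ of finitely supported laws within Hausdorff distance $\varepsilon/20$ of $\mathcal P$. We also fix a finite $\varepsilon/12$-net of $\mathcal S$. These nets and the constants $T,\gamma,R,\eta$ below depend only on the task and $\varepsilon$.

Given $n$ examples, call $p=(t,i)\in[n]\times[k]$ a *position*, and put $\phi_p=\phi(x_{t,i})$. For $\nu\in\mathcal N$, consider a vector $\beta$, a matrix $\Sigma$ and distributions $\mu_t$ on $(\eta\mathbb Z\cap[-D-1,D+1])^k$ satisfying
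$$
\begin{gathered}
\Sigma\succeq\beta\beta^\top,\qquad\operatorname{tr}\Sigma\le D^2,\qquad\operatorname{avg}_p\phi_p^\top\Sigma\phi_p\le B+\varepsilon/4,\\
\mathbb E_{\mu_t}Y_i=\langle\beta,\phi_{t,i}\rangle,\qquad\big|\mathbb E_{\mu_t}Y_iY_j-\phi_{t,i}^\top\Sigma\phi_{t,j}\big|\le\eta^2,\\
\operatorname{dist}\big(\operatorname{avg}_t\delta_{\tau_t}\otimes\mu_t,\ \nu\big)\le\varepsilon/4 .
\end{gathered}\tag{1}
$$
With variables for the coupling, this is a semidefinite program of polynomial size. A solution defines
$$u(x)=\langle\beta,\phi(x)\rangle,\qquad w(x)=(\Sigma-\beta\beta^\top)^{1/2}\phi(x).$$
Write $u_p,w_p$ for their values at a position. For a *center* $c\in\mathbb R^{kn}$, set
$$Q_c(p,p')=\langle w_p,w_{p'}\rangle+(u_p-c_p)(u_{p'}-c_{p'}).$$
This kernel is affine in $(\beta,\Sigma)$. Its norms and eigenfunctions refer to the uniform probability measure on positions. Put $B'=B+1$, $h^2=\gamma/(18B')$ and $J=\lceil18B'^2/\gamma\rceil$.

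**Algorithm 1 (Two-moment learner).**

1. For each $\nu\in\mathcal N$ for which (1) is feasible, grow a tree of depth $J$ with root $c=0$. At a node $c$, minimize $\operatorname{avg}_{p,p'}Q_c(p,p')^2$ subject to (1). The children are $c\pm h\psi_j$, where $\psi_1,\dots,\psi_J$ are the leading unit eigenfunctions of the minimizing kernel.
2. At each node, draw a matrix $P$ with $R$ rows and independent $N(0,1/R)$ entries, and set $F(x)=(u(x),Pw(x))$.
3. Partition $\mathbb R^{R+1}$ by a uniformly shifted grid of cubes of diameter $\eta$. Merge the cubes that miss the ball of radius $T$ into one *outer cell*. The profile of an individual is its group together with the cell of $F(x)$.
4. Using $n$ fresh examples, return the node and the table whose empirical decision law is closest to the net of $\mathcal S$. In the stochastic case, search over mixtures of tables.

The output stores $R+1$ tangent models and a constant number of tables.

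**Theorem 1 (Informal main theorem).** *Up to arbitrarily small slack, a task can be solved efficiently from $O(D^2)$ examples if every moment system with score law in $\mathcal P$ can be rounded into $\mathcal S$. Otherwise it is computationally hard at that sample size. Hardness follows from noisy XOR for binary tasks, and from a planted problem that is hard for low-degree polynomials in general.*

## 3 Main Results

Sections 3.1 and 3.2 supply the ingredients of the upper bound, and Sections 3.3 and 3.4 supply those of the lower bounds. Section 3.5 combines them.

### 3.1 Local Linearization for Neural Networks

The first part below is the usual linearization argument, made uniform in $\theta$ and free of assumptions on the data. The second part lets us build hard instances from linear functions.

**Proposition 2.** *Let $x\in\mathcal X$. Expectations are over $\theta^0$.*

1. $\mathbb E\sup_{\theta\in\Theta}|y(\theta;x)-\langle\theta-\theta^0,\phi(x)\rangle|^2\le4(dD^8/m)^{1/3}$.
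2. *If $\zeta\in\mathbb R^d$ and $|\zeta|\le D/2$, then the weights $a_i=a_i^0+2b_i\zeta/\sqrt m$ lie in $\Theta$, and $\mathbb E|y(\theta;x)-\langle\zeta,x\rangle|^2\le2\langle\zeta,x\rangle^2/m$.*

The proof is in Appendix A.1.

### 3.2 From the Relaxation to a Classifier

A rounding has the right rates on average over $G$. For one fixed $G$ to work, the vectors of unrelated individuals must be nearly orthogonal. The tree search achieves this without a semidefinite hierarchy.

**Proposition 3.** *If (1) has a solution with $\Sigma=\beta\beta^\top$, then the solution at some node of the tree satisfies*
$$\operatorname{avg}_{p,p'}\langle w_p,w_{p'}\rangle^2\le\gamma.\tag{2}$$

The proof is in Appendix A.2. The next step uses the condition
$$\operatorname{Rnd}(\mathcal M)\cap\mathcal S\ne\emptyset\quad\text{for every }\mathcal M\text{ with score law in }\mathcal P^\varepsilon.\tag{3}$$

**Proposition 4.** *Assume (3). The constants $T,\gamma,R,\eta$ can be chosen so that the following holds for every solution of (1) and (2). With probability at least $0.99$ over $P$, for every grid shift, some table has training decision law in $\mathcal S^{\varepsilon/3}$. In the stochastic case, "table" is replaced by "mixture of tables".*

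Call $(\tau,v_1,\dots,v_k)$ the *pattern* of an example, where the $v_i$ are the profiles of its members.

**Proposition 5.** *Let $F=A\phi$, where $\|A\|_F\le10D$ and $A$ may depend on the sample but not on the grid shift. If $n\ge CD^2$, then with probability at least $0.97$ the empirical and population laws of the pattern are within total variation distance $\varepsilon/3$.*

The proofs are in Appendices A.3 and A.4.

### 3.3 Hiding a Moment System in Gaussian Noise

Let $e$ be a random index with finitely many values. For each $e$, let $\lambda_e$ be a bounded density relative to a standard Gaussian of fixed dimension, whose law has mean zero and identity covariance. The associated *planted problem* is to distinguish two distributions of $n$ independent pairs $(e,G)$, where $G$ has $N$ rows.

- Under $H_0$, the matrix $G$ is standard Gaussian and independent of $e$.
- Under $H_1$, a uniform $\omega\in\{\pm N^{-1/2}\}^N$ is drawn once. Given $\omega$, each pair has density $\lambda_e(G^\top\omega)$ relative to $H_0$.

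**Proposition 6.** *Let $f$ be a polynomial of degree $\ell\le N$ in the entries of the $n$ matrices, with coefficients depending arbitrarily on the indices. Then*
$$(\mathbb E_1f-\mathbb E_0f)^2\le\big(\exp(Cn(\ell/N)^{3/2})-1\big)\operatorname{Var}_0f,$$
*where $C$ depends only on the densities.*

The proof is in Appendix A.5.

### 3.4 Hiding a Moment System in a Parity

**Assumption 1 (Noisy XOR).** *Fix $K\ge3$, $\delta>0$ and a noise rate in $(0,1/2)$. Let $s\in\{\pm1\}^N$ be uniform. A sample consists of $K$ distinct uniform indices $j_1,\dots,j_K$ and the sign $s_{j_1}\cdots s_{j_K}$, flipped independently at the noise rate. No polynomial-time algorithm distinguishes $N^{K/2-\delta}$ such samples from samples with uniform signs with constant advantage.*

This is the standard sparse learning-parity-with-noise conjecture. It originates in [2, 14], is supported by sum-of-squares lower bounds [20], and is discussed further in [5].

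A polynomial of degree below $K/2$ has the same mean and variance on the even and odd halves of $\{\pm1\}^K$. The next result shows that there is no other restriction.

**Proposition 7.** *Let $P_+$ and $P_-$ be laws with mean zero and variance one, and let $\eta>0$. For every large integer $b$, put $K=4^b$ and $r=(K-2^b)/2$. There is a polynomial $p(\xi)=\sum_{|I|=r}p_I\xi_I$ such that, for both $z\in\{\pm1\}$ and $\xi$ uniform on $\{\xi\in\{\pm1\}^K:\xi_{[K]}=z\}$, the law of $p(\xi)$ is within $W_2$ distance $\eta$ of $P_z$.*

The proof is in Appendix A.6.

### 3.5 The Characterization

In the lower bounds, the width may be any polynomially bounded function of $(D,d)$ that tends to infinity with $D$.

**Theorem 8.** *Fix a task, an accuracy $\varepsilon$, and the kind of classifier required.*

1. *If (3) holds, then Algorithm 1 is efficient and solves $(\mathcal P,\mathcal S^\varepsilon)$ from $CD^2$ examples whenever $m\ge CdD^8$.*

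*Suppose instead that some $\mathcal M$ has score law in $\mathcal P$ and $\operatorname{Rnd}(\mathcal M)\cap\mathcal S^\varepsilon=\emptyset$.*

2. *If the task is binary, then under Assumption 1 there is $\delta>0$ such that no efficient learner solves $(\mathcal P^\varepsilon,\mathcal S)$ from $D^{2+\delta}$ examples.*
3. *For any task and any $\delta\in(0,1)$, an efficient learner that solves $(\mathcal P^\varepsilon,\mathcal S)$ from $D^{3-\delta}$ examples yields a polynomial-time test with constant advantage for a planted problem with $N=\Theta(D^2)$ and $n=O(D^{3-\delta})$. In that problem, every polynomial $f$ of degree at most $D^{\delta/2}$ has $(\mathbb E_1f-\mathbb E_0f)^2\le o(1)\operatorname{Var}_0f$.*

The proof is in Appendix A.7. We add three remarks.

(a) The order $D^2$ cannot be reduced in general. By Proposition 2, the ball approximates every $\pm1$ labeling of $\lfloor D^2/4\rfloor$ orthonormal inputs.

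(b) The obstruction to matching the benchmark network is computational. By Proposition 5 with a fine grid, exhaustive search over tangent models approximately reproduces its score law from $CD^2$ examples.

(c) Part 2 covers all polynomial-time learners. Part 3 is an unconditional reduction together with an unconditional bound for a restricted class of tests. It excludes all polynomial-time learners only if the planted problem is as hard as that bound suggests.

## 4 Applications to Accuracy and Fairness

Suppose that a network has margin one on all but a fraction $\nu$ of the data. With unlimited time, its error can be matched. The next result gives the exact error attainable in polynomial time.

**Corollary 9.** *Let $B>1$ and $0<\nu<1$. Consider the promise that some network has $\mathbb Ey^2\le B$ and $\mathbb P(zy<1)\le\nu$. Put*
$$e^*=\tfrac12\min\Big\{1,\ \nu+\sqrt{\nu(\nu+B-1)}\Big\}.$$
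*For every $\varepsilon>0$, error $e^*+\varepsilon$ can be guaranteed efficiently from $CD^2$ examples. Under Assumption 1, there is $\delta>0$ such that error $e^*-\varepsilon$ cannot be guaranteed efficiently from $D^{2+\delta}$ examples.*

We turn to determinism. Let $k=2$, $B=1$ and $\mathcal O=\{\pm1\}$. A *group requirement* is any condition on the two marginal laws of $(\tau,Y_1)$ and $(\tau,Y_2)$. It may prescribe accuracy, acceptance rates and equalized odds together.

Let $\mathcal S_t$ contain the laws on $\mathcal T\times\{\pm1\}^2$ that meet the requirement and have $\mathbb P(Y_1\ne Y_2)\le t$. Let $\mathcal P_t$ be the same set, regarded as score laws. The promise $\mathcal P_t^\eta$ then describes a network with scores near $\pm1$ that nearly meets the requirement and rarely separates similar people.

**Corollary 10.** *Let $0<t\le1/2$. For every group requirement and every $\varepsilon>0$, there is $\eta>0$ for which statements 1 and 2 hold with $CD^2$ examples.*

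1. *An efficient learner solves $(\mathcal P_t^\eta,\mathcal S_t^\varepsilon)$ with a stochastic classifier.*
2. *An efficient learner solves $(\mathcal P_t^\eta,\mathcal S_{t'}^\varepsilon)$ with a deterministic classifier, where $t'=\frac2\pi\sqrt t+2t^{2/3}$.*
3. *Let the requirement be that each member is accepted with probability $1/2$, and let $t''<\frac2\pi\arcsin\sqrt t$. For all small $\varepsilon$ and all $\eta>0$, the conclusion of Theorem 8(3) applies to solving $(\mathcal P_t^\eta,\mathcal S_{t''}^\varepsilon)$ with a deterministic classifier.*

For example, let a deterministic network separate $1\%$ of similar pairs. An efficiently learned stochastic classifier can match this. In the sense of Theorem 8(3), an efficient learner cannot guarantee less than $6.3\%$ with a deterministic classifier of any form. Randomization is therefore computationally useful even when a deterministic solution exists.

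Both corollaries are proved in Appendix A.8.

## 5 Conclusion

At the statistically optimal sample size, the means and covariances of the scores govern what can be learned efficiently under non-convex constraints. The same relaxation describes stochastic and deterministic classifiers, and only the permitted roundings differ.

Several questions remain. Our constants grow very quickly with $1/\varepsilon$, and Algorithm 1 uses semidefinite programming, so a practical gradient method is still missing. The reduction from noisy XOR covers only binary tasks. Finally, we make no claim for $D^3$ or more examples, where higher moments may help.

## Appendix A Proofs

### A.1 Proof of Proposition 2

For part 1, homogeneity lets us assume $|x|=1$. Put $s_i=\langle a_i^0,x\rangle$ and $\delta_i=\langle a_i-a_i^0,x\rangle$, so that $\sum_i\delta_i^2\le D^2$. For any $t>0$, the linearization error of neuron $i$ is at most
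$$|\delta_i|\mathbb 1\{|s_i|\le|\delta_i|\}\le|\delta_i|\mathbb 1\{|s_i|\le t\}+\delta_i^2/t.$$
By Cauchy–Schwarz, the total error is at most $D(\#\{i:|s_i|\le t\}/m)^{1/2}+D^2/(t\sqrt m)$, uniformly in $\theta$. Since $\mathbb P(|s_i|\le t)\le t\sqrt d$, its mean square is at most $2D^2t\sqrt d+2D^4/(t^2m)$. Take $t^3=D^2/(m\sqrt d)$.

For part 2, we have $|\theta-\theta^0|=2|\zeta|$. Let $c=2\langle\zeta,x\rangle/\sqrt m$. Each of the $m/2$ independent pairs contributes $(s+c)_+-(s-c)_+$, where $s$ is a centered Gaussian. This quantity lies between $0$ and $2c$ and has mean $c$ by symmetry. Hence $y$ has mean $\langle\zeta,x\rangle$ and variance at most $c^2/2$. ∎

### A.2 Proof of Proposition 3

Let $f=(\langle\beta,\phi_p\rangle)_p$ come from the rank-one solution, so that $\|f\|^2\le B'$. Consider a node with $\|f-c\|^2\le B'$, as holds at the root. Let $Q$ be its minimizing kernel, with eigenvalues $\lambda_j\ge0$ and Hilbert–Schmidt norm $\|Q\|$.

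The Gram kernel of the $w_p$ is positive semidefinite and dominated by $Q$. Thus (2) holds if $\|Q\|^2\le\gamma$.

Suppose $\|Q\|^2>\gamma$. The kernel $(f-c)\otimes(f-c)$ is feasible, so first-order optimality gives
$$\sum_j\lambda_j\langle f-c,\psi_j\rangle^2\ge\|Q\|^2>\gamma .$$
Also $\|c\|\le2\sqrt{B'}$, and hence $\sum_j\lambda_j\le(\sqrt{B'}+\|c\|)^2\le9B'$.

Eigenvalues below $\gamma/(2B')$ contribute at most $\gamma/2$ to the displayed sum. There are at most $J$ other eigenvalues, and one of them has $\langle f-c,\psi_j\rangle^2>\gamma/(18B')=h^2$. One child $c'$ therefore satisfies $\|f-c'\|^2<\|f-c\|^2-h^2$. Since $Jh^2\ge B'$, this cannot happen $J$ times in succession. ∎

### A.3 Proof of Proposition 4

We use one further constant $\kappa$. Choose $T$, $1/\kappa$, $1/\gamma$, $R$, $1/\eta$ in this order, each large in terms of the task, $\varepsilon$ and its predecessors. In this proof, $O(\cdot)$ hides dependence on the task only.

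**Projection.** For any vectors $w,w'$,
$$\mathbb E|\langle Pw,Pw'\rangle-\langle w,w'\rangle|\le\sqrt{2/R}\,|w||w'|.$$
By Markov's inequality, with probability $0.99$ this error averages to $O(R^{-1/2})$ both over all pairs of positions and over pairs within one example, including equal positions. Fix such a $P$. In particular, $\operatorname{avg}_p|F(x_p)|^2\le B+\varepsilon/4+O(R^{-1/2})$.

**The moment system.** For a profile $v$, let $(u_v,\bar w_v)$ be the point of its closed cell nearest the origin. For the outer cell, take zero instead. The norm of this point is at most $\min\{T,|F(x)|\}$ for every $x$ with that profile. Set
$$w_v=0\ \text{ if }|\bar w_v|<\kappa,\qquad w_v=(\bar w_v,\kappa\mathbf e_v)\ \text{ otherwise}.$$

The edges are the $n$ training examples, with equal weights. Fix an example $t$. Let $u,\Gamma$ be the mean and covariance of $Y\sim\mu_t$. Let $u',\Gamma'$ be those prescribed by its profiles. Write $Y=u+\Gamma^{1/2}\xi$, where $\xi$ has mean zero and identity covariance, adding independent Gaussian coordinates on the kernel of $\Gamma$. Give the edge the vector $Y'=u'+\Gamma'^{1/2}\xi$. The Powers–Størmer inequality bounds $\|\Gamma^{1/2}-\Gamma'^{1/2}\|_F^2$ by the trace norm of $\Gamma-\Gamma'$, so
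$$\mathbb E|Y-Y'|^2\le|u-u'|^2+\sum_{i,j}|\Gamma_{ij}-\Gamma'_{ij}|.$$

Only a fraction $O(T^{-2})$ of the examples have a member in the outer cell. For the others, passing from $F$ to the profiles changes means by at most $\eta$ and inner products by $O(\kappa T)$. The distance between $\operatorname{avg}_t\delta_{\tau_t}\otimes\mu_t$ and the new score law is therefore
$$O\big(T^{-2}+(\kappa T+R^{-1/2})^{1/2}\big)\le\varepsilon/3.$$
The former law is within $\varepsilon/3$ of $\mathcal P$ by (1). The new power is at most $B+\varepsilon/4+O(R^{-1/2})+\kappa^2\le B+\varepsilon$.

Hence (3) applies to this system. This settles the stochastic case.

**Fixing the Gaussian matrix.** In the deterministic case, (3) provides a rounding $\alpha$ with decision law in $\mathcal S$. Each $G$ defines a table $v\mapsto\alpha(v,Gw_v)$. The training decision law of this table has mean in $\mathcal S$, and we show that it concentrates.

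Fix an element of $\mathcal T\times\mathcal O^k$, and let $I_t$ indicate that example $t$ produces it. Then $I_t$ depends only on the restriction of $G$ to the span $U_t$ of the profile vectors of that example. Let $\rho_{tt'}$ be the largest inner product between unit vectors of $U_t$ and $U_{t'}$, or zero if either space is trivial. The maximal correlation between functions of two Gaussian subspaces equals the largest correlation between their linear elements [19, Chapter 10]. Hence $|\operatorname{Cov}(I_t,I_{t'})|\le\rho_{tt'}$, whatever the value of $N$.

Distinct nonzero vectors $w_v$ have Gram matrix at least $\kappa^2I$. Moreover, $|\langle w_v,w_{v'}\rangle|\le2|\langle\bar w_v,\bar w_{v'}\rangle|$, including when $v=v'$. It follows that
$$\rho_{tt'}\le2\kappa^{-2}\sum_{i,j}|\langle\bar w_{v_{t,i}},\bar w_{v_{t',j}}\rangle|.$$
A term of the sum vanishes if either cell is outer. Otherwise it is within $O(\eta T)$ of $|\langle Pw_{t,i},Pw_{t',j}\rangle|$. By (2),
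$$\operatorname{Var}(\operatorname{avg}_tI_t)=O\big(\kappa^{-2}(\sqrt\gamma+R^{-1/2}+\eta T)\big).$$
Summing the standard deviations over $\mathcal T\times\mathcal O^k$ shows that some $G$ gives total variation error at most $\varepsilon/3$. ∎

### A.4 Proof of Proposition 5

Let $\Delta$ be the smallest distance from any of $F(x_1),\dots,F(x_k)$ to a grid hyperplane. For $\rho>0$ and a pattern $\pi$, define
$$\psi_\pi=\mathbb 1\{\text{the pattern is }\pi\}\min\{1,\Delta/\rho\}.$$
For a fixed shift and type, this is a $1/\rho$-Lipschitz function of $(F(x_1),\dots,F(x_k))$.

Maurer's vector contraction inequality [22] bounds the Rademacher complexity of $L$-Lipschitz functions of a vector-valued class by $\sqrt2L$ times the complexity with an independent sign for each coordinate. Together with symmetrization and $|\phi|\le1$, it gives
$$\mathbb E\sup_{\|A\|_F\le10D}|\hat{\mathbb E}\psi_\pi-\mathbb E\psi_\pi|=O\Big(\frac D\rho\sqrt{k(R+1)/n}\Big).$$

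The function $\psi_\pi$ is at most the indicator of $\pi$, with equality when $\Delta\ge\rho$. The total variation distance is therefore at most
$$\hat{\mathbb P}(\Delta<\rho)+\sum_\pi|\hat{\mathbb E}\psi_\pi-\mathbb E\psi_\pi|.$$
Over the random shift, the first term has mean at most $2k(R+1)^{3/2}\rho/\eta$. The number of patterns is bounded by a constant. Choose $\rho$ small, then $C$ large, and apply Markov's inequality. ∎

### A.5 Proof of Proposition 6

Let $\lambda_{e,j}$ be the Hermite component of degree $j$ of $\lambda_e$, and put $a_j=\mathbb E_e\|\lambda_{e,j}\|_2^2$. Then $a_0=1$, $a_1=a_2=0$ and $\sum_ja_j<\infty$.

For unit vectors $\omega,\omega'$ with inner product $\rho$, the Gaussian vectors $G^\top\omega$ and $G^\top\omega'$ are $\rho$-correlated. Hence
$$\mathbb E_0[\lambda_{e,j}(G^\top\omega)\lambda_{e,j'}(G^\top\omega')]=\mathbb 1\{j=j'\}\,a_j\rho^j .$$

Let $L^{\le\ell}$ be the projection of the likelihood ratio onto polynomials of degree at most $\ell$. Let $c_j\ge0$ be the coefficients of the series $(\sum_ja_js^j)^n$. For independent $\omega,\omega'$ we have $0\le\mathbb E\rho^j\le(j/N)^{j/2}$, so
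$$\|L^{\le\ell}\|_2^2=\sum_{j\le\ell}c_j\,\mathbb E\rho^j\le\sum_jc_j(\ell/N)^{j/2}\le\big(1+C(\ell/N)^{3/2}\big)^n .$$
Apply Cauchy–Schwarz to $\mathbb E_1f-\mathbb E_0f=\operatorname{Cov}_0(f,L^{\le\ell})$. ∎

### A.6 Proof of Proposition 7

We first construct two functions on $\mathbb F_2^b$ that have the prescribed laws and the same Fourier moduli. We then let the parity switch between them. Fourier coefficients are defined by expectations.

**Step 1: matching the multisets of moduli.** Let $S=2^s$. For each sign $z$, draw the values of $g_z:\mathbb F_2^s\to\mathbb R$ independently from $P_z$, and subtract their average. As $s\to\infty$, the law of $g_z$ at a uniform input tends to $P_z$ in $W_2$, in probability.

For distinct nonzero $j,j'$, the law of $\sqrt S(\hat g_z(j),\hat g_z(j'))$ does not depend on the pair. It tends to $N(0,I_2)$ by the central limit theorem. By Chebyshev's inequality, the empirical law of the numbers $\sqrt S\hat g_z(j)$, $j\neq0$, tends weakly to $N(0,1)$ in probability. Parseval's identity gives convergence of its second moment, so the convergence also holds in $W_2$.

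Sort the moduli $|\hat g_z(j)|$, $j\ne0$, into a vector $c_z\in\mathbb R^{S-1}$. Let $\operatorname{rk}_z(j)$ be the place of $j$ in this order. Sorting is the optimal coupling on the line, so $|c_+-c_-|\to0$ in probability. We may thus fix a large $s$ and functions $g_\pm$ for which $|c_+-c_-|$ and both $W_2$ errors are as small as we wish, and $|c_-|\le2$.

**Step 2: putting the moduli at the same frequencies.** Color the nonzero points of $\mathbb F_2^t$ independently and uniformly with $S-1$ colors, where $t\to\infty$. For each $z$, define an $(S-1)$-uniform hypergraph on these points. Its edges are the sets $\pi(\mathbb F_2^s\setminus\{0\})$, where $\pi$ is linear and injective and $\pi j$ has color $\operatorname{rk}_z(j)$ for every $j\ne0$. The colors ensure that an edge determines $\pi$.

Given its own color, every point has the same expected degree $\Delta=\Theta(2^{t(s-1)})$. Two distinct points lie together in the images of $O(2^{t(s-2)})$ linear maps. This bounds the codegrees. It also bounds the change in a degree caused by recoloring one other point. By the bounded differences inequality [23] and a union bound, there is a coloring for which all degrees in both hypergraphs are $(1+o(1))\Delta$, and all color classes have size $(1+o(1))2^t/(S-1)$.

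We now use Pippenger's theorem [15, 25]. A hypergraph of fixed uniformity, with all degrees $(1+o(1))\Delta$ and all codegrees $o(\Delta)$, has a matching that covers a fraction $1-o(1)$ of its points.

For each $z$ we can therefore choose $2^{t-s}$ disjoint edges. Index their maps as $\pi_{z,a}$, with $a\in\mathbb F_2^{t-s}$, and define
$$F_z(a,y)=g_z(\pi_{z,a}^\top y)=\sum_{j\ne0}\hat g_z(j)(-1)^{\langle\pi_{z,a}j,\,y\rangle},\qquad y\in\mathbb F_2^t .$$
Each $\pi_{z,a}^\top$ is onto, so $F_z$ has the same law as $g_z$. Since the edges are disjoint,
$$|\hat F_z(\alpha,q)|=2^{s-t}\,c_z(\text{color of }q)\,\mathbb 1\{q\text{ is covered by matching }z\}.$$

Each matching covers exactly $2^t/S$ points of every color. Within one color, the two covered sets therefore differ in at most $2^{t-s}(2/(S-1)+o(1))$ points. Summing over $\alpha$ and $q$ gives
$$\big\||\hat F_+|-|\hat F_-|\big\|_{\ell_2}\le|c_+-c_-|+|c_-|\sqrt{2/(S-1)+o(1)} .$$

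Put $f_+=F_+$. Let $f_-$ have the Fourier moduli of $F_+$ and the Fourier signs of $F_-$. By Parseval's identity, $f_-$ is close to $F_-$ in $L^2$.

We have obtained mean-zero functions $f_\pm$ on some $\mathbb F_2^b$, with laws within $\eta$ of $P_\pm$, such that $\hat f_-(q)=\epsilon_q\hat f_+(q)$ for signs $\epsilon_q$. Adding unused variables gives the same for every larger $b$.

**Step 3: switching by the parity.** Form a list $a_1,\dots,a_K$ in which each $a\in\mathbb F_2^b$ occurs
$$2^b+\sum_{q\ne0}\epsilon_q(-1)^{\langle q,a\rangle}\ \ge1$$
times. Its length is $K=4^b$. For $q\ne0$, let $I_q=\{i:\epsilon_q(-1)^{\langle q,a_i\rangle}=-1\}$. Orthogonality of characters gives $\sum_i\epsilon_q(-1)^{\langle q,a_i\rangle}=2^b$, so $|I_q|=r$.

For $\xi\in\{\pm1\}^K$, put $X=\sum_{i:\xi_i=-1}a_i$ and $Z=\xi_{[K]}$. The monomial $\xi_{I_q}$ equals $(-1)^{\langle q,X\rangle}$ when $\epsilon_q=1$, and equals $Z(-1)^{\langle q,X\rangle}$ when $\epsilon_q=-1$. Consequently
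$$p(\xi):=\sum_{q\ne0}\hat f_+(q)\,\xi_{I_q}=f_Z(X).$$
Every vector, including zero, occurs in the list. Hence $(X,Z)$ is uniform when $\xi$ is uniform, and the claim follows. ∎

### A.7 Proof of Theorem 8

**Part 1.** Suppose that $\theta^*\in\Theta$ has score law in $\mathcal P$. We may choose it independently of the sample. Put $\beta^*=\theta^*-\theta^0$ and $f^*=\langle\beta^*,\phi\rangle$.

Integrate Proposition 2(1) over the data and apply Markov's inequality. Outside an event of probability $0.01$ over $\theta^0$, the score law of $f^*$ is within $\varepsilon/20$ of that of $\theta^*$ and has power at most $B+\varepsilon/8$.

With probability $0.98$ over the sample, the empirical score law of $f^*$ is within a further $\varepsilon/20$ and has power at most $B+\varepsilon/4$. The first claim follows by partitioning a large bounded set into a constant number of small cells. The second follows from Chebyshev's inequality, since $|f^*|\le D$ bounds the variance of the empirical power by $D^2B'/n$.

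Let $\mu_t$ round the scores of example $t$ independently and without bias to the grid, and take $\eta\sqrt k\le\varepsilon/20$. Then $(\beta^*,\beta^*\beta^{*\top},(\mu_t))$ satisfies (1) for some $\nu\in\mathcal N$.

Proposition 3 gives a node that satisfies (2). Proposition 4 gives a table, or a mixture of tables, at that node with training decision law in $\mathcal S^{\varepsilon/3}$. There we have $F=A\phi$ with $\mathbb E\|A\|_F^2=\operatorname{tr}\Sigma\le D^2$, so $\|A\|_F\le10D$ with probability $0.99$. By Proposition 5, the population decision law lies in $\mathcal S^{2\varepsilon/3}$.

The number of nodes is constant. With probability $0.99$, the fresh examples estimate all their pattern laws to within $\varepsilon/12$. The selected classifier is then within $2\varepsilon/3+3\varepsilon/12<\varepsilon$ of $\mathcal S$. The failure probabilities sum to less than $1/4$.

**A common reduction.** For parts 2 and 3, we convert samples of a testing problem into examples with two properties.

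- Under the planted hypothesis, given the secret, some linear function $\langle\zeta,\cdot\rangle$ with $|\zeta|\le D/2$ has score law in $\mathcal P^{\varepsilon/2}$.
- Under the null hypothesis, every deterministic classifier has decision law in $\operatorname{Det}(\mathcal M)$.

Draw $\theta^0$ and run the learner. In the planted case, Proposition 2(2) shows that some network has score law in $\mathcal P^\varepsilon$ with probability $1-o(1)$. The output then has decision law in $\mathcal S$ with probability at least $3/4-o(1)$. In the null case, its decision law lies in $\operatorname{Rnd}(\mathcal M)$ and is more than $\varepsilon$ from $\mathcal S$. A constant number of further examples distinguishes the two cases.

**Part 2.** Merge the edges that have the same profile $v$ and label $z$. The resulting score has mean $u_v$ and variance $|w_v|^2$. For each $v$ with $w_v\ne0$, apply Proposition 7 to the two standardized score laws, using any standardized law for a label that does not occur. Take one value of $b$ for all profiles, and call the polynomials $p^v$.

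Given an XOR sample $(j_1,\dots,j_K,\chi)$, draw an edge $(v,z)$. Draw $\sigma\in\{\pm1\}^K$ uniformly subject to $\sigma_{[K]}=z\chi$. Output the type of the edge and
$$x=\frac1{\sqrt2}\Big(\mathbf e_v,\ \ \mathbb 1\{w_v\ne0\}\binom Kr^{-1/2}\sum_{|I|=r}\sigma_I\,\mathbf e_{(v,\,I,\,(j_i)_{i\in I})}\Big).$$
Then $|x|\le1$ and $d=O(N^r)$.

Give $\zeta$ the coefficient $\sqrt2u_v$ at $\mathbf e_v$. At the coordinate $(v,I,(j_i)_{i\in I})$, give it the coefficient
$$\sqrt{2\tbinom Kr}\ |w_v|\,p^v_I\prod_{i\in I}s_{j_i}.$$
We can take $D=\Theta(N^{r/2})$. With $\xi_i=\sigma_is_{j_i}$, we have
$$\langle\zeta,x\rangle=u_v+|w_v|\,p^v(\xi).$$

In the planted case, $\xi$ is uniform given its parity, and that parity equals $z$ except at the noise rate. For a small noise rate and a small $\eta$ in Proposition 7, the score law lies in $\mathcal P^{\varepsilon/2}$.

In the null case, $\sigma$ is uniform and independent of the edge and the indices. Thus $x$ is independent of $z$ given $v$, and it is constant given $v$ when $w_v=0$. A classifier therefore induces an output distribution at each profile, which is a point mass when $w_v=0$. A rounding can reproduce these distributions.

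Finally, $r\le K/2-1$. With $\delta=1/r$, the reduction uses $O(D^{2+\delta})=O(N^{K/2-1/2})$ samples, contrary to Assumption 1.

**Part 3.** For each edge, the map $w_{v_i}\mapsto Y_{e,i}-u_{v_i}$ extends to a linear isometry from the span of these vectors into $L^2$. Extend it to the orthogonal complement by independent Gaussians. This gives a vector $\xi_e$ with mean zero and identity covariance such that $Y_{e,i}=u_{v_i}+\langle\xi_e,w_{v_i}\rangle$.

Approximate $\xi_e$ in $L^2$ by a finitely supported vector, and restore its mean and covariance by an affine map. Then replace the result $\xi$ by $\sqrt{1-\eta}\,\xi+\sqrt\eta\,g$, where $g$ is an independent standard Gaussian. The total change is arbitrarily small in $L^2$. The new law is a finite mixture of Gaussians with covariance $\eta I$, so its density $\lambda_e$ relative to the standard Gaussian is bounded. These densities define the planted problem.

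Let $\Lambda=1+\max_v|w_v|$. Convert $(e,G)$ into an example of type $\tau_e$, where $x_i$ is the projection onto the unit ball of
$$\tfrac12\big(\mathbf e_{v_i},\ Gw_{v_i}/(\Lambda\sqrt N)\big).$$
Under $H_0$, every deterministic classifier is a rounding.

Under $H_1$, take $\zeta=2((u_v)_v,\Lambda\sqrt N\omega)$ and $D=2|\zeta|=\Theta(\sqrt N)$. Then $\langle\zeta,x_i\rangle$ equals $u_{v_i}+\langle G^\top\omega,w_{v_i}\rangle$ times a factor in $[0,1]$. The factor is one with probability $1-o(1)$, because $|Gw_v|^2/N\to|w_v|^2$ in probability. Since $G^\top\omega$ has density $\lambda_e$, the score law lies in $\mathcal P^{\varepsilon/2}$ for large $N$.

The statement about polynomials follows from Proposition 6, because $D^{3-\delta}(D^{\delta/2}/N)^{3/2}\to0$. ∎

### A.8 Proofs of Corollaries 9 and 10

**Corollary 9, upper bound.** Consider a moment system with power at most $B$ and $\mathbb P(zY<1)\le\nu$. Let $e$ be the error of the table that predicts the majority label at each profile. Then $e\le1/2$.

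At each profile, pair the minority label with an equal mass of the majority label. The paired part has total mass $2e$, and $\mathbb E[zY]=0$ on it. For $c>0$ and all real $s$,
$$(1+c)^2\,\mathbb 1\{s<1\}+s^2-1\ge\max\{0,\ 2c(1-s)\}.$$
Put $s=zY$. Use the second bound on the paired part and the first bound elsewhere. This gives $(1+c)^2\nu+B-1\ge4ce$. Choosing $c^2=(\nu+B-1)/\nu$ yields $e\le e^*$.

A score law in $\mathcal P^\eta$, divided by $1-\sqrt\eta$, satisfies the same conditions with $\nu+o(1)$ and $B+o(1)$ as $\eta\to0$. Theorem 8(1) therefore applies.

**Corollary 9, lower bound.** Put $p=2e^*\ge\nu$. Give mass $p$ to a profile with a uniform label. There let $zY=1-p/\nu$ with probability $\nu/p$, and $zY=1$ otherwise. For both labels the score has mean zero and variance $p/\nu-1$. Give the remaining mass to a profile with $z=Y=1$.

This system has margin error $\nu$ and power $p^2/\nu-2p+1\le B$. Every rounding has error at least $p/2=e^*$.

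Carry out the construction with slightly smaller $\nu$ and $B$, and multiply the scores by a factor slightly above one. A whole neighborhood of the score law, with a small increase in power, then satisfies the original promise. Theorem 8(2) and the continuity of $e^*$ finish the proof. ∎

**Corollary 10, parts 1 and 2.** We verify (3), first for systems whose scores are exactly $\pm1$. Consider an edge with means $u,u'$, vectors $w,w'$ and disagreement probability $\delta$. Then
$$|w|^2=1-u^2,\qquad|u-u'|\le2\delta,\qquad|w-w'|^2\le4\delta .$$

For part 1, draw $U$ uniformly from $[-1,1]$ and use the table $v\mapsto\operatorname{sign}(u_v-U)$. It preserves both marginals on every edge. Its disagreement probability is $|u-u'|/2\le\delta$.

For part 2, use the rounding of [28]. Let $\Phi$ be the standard normal distribution function, and define $s_v$ by $2\Phi(s_v)-1=u_v$. With $g$ a standard Gaussian vector, output $\operatorname{sign}(s_v+\langle g,w_v\rangle/|w_v|)$. When $w_v=0$, output $\operatorname{sign}u_v$. This also preserves the marginals.

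To bound the disagreement, assume $r=|w|\le|w'|$, and let $s$ be the threshold for $u$. If $r=0$, the disagreement is $|u-u'|/2\le\delta$. Otherwise, replace the threshold for $u'$ by $s$, which changes the second output with probability at most $\delta$. Let $\vartheta$ be the angle between $w$ and $w'$. Differentiating the bivariate normal distribution function in its correlation shows that the two outputs now disagree with probability
$$q=\frac1\pi\int_0^\vartheta\exp\Big(-\frac{s^2}{1+\cos a}\Big)\,da\le\frac\vartheta\pi e^{-s^2/2}.$$
The square $[-|s|,|s|]^2$ has Gaussian measure $u^2$ and lies in a disc of measure $1-e^{-s^2}$. Hence $e^{-s^2/2}\le r$ and $q\le r\vartheta/\pi$. The marginals also give $q\le1-|u|\le r^2$.

If $r\le\delta^{1/3}$, then $q\le\delta^{2/3}$. Otherwise, $2r\sin(\vartheta/2)\le|w-w'|$ gives $\sin(\vartheta/2)\le\sqrt\delta/r\le\delta^{1/6}$. Since $\arcsin a\le a+a^3$ on $[0,1]$, we get $q\le\frac2\pi\sqrt\delta\,(1+\delta^{1/3})$.

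In both cases, the original outputs disagree with probability at most $\frac2\pi\sqrt\delta+2\delta^{2/3}$. This function is concave, so averaging over edges gives at most $t'$.

Now let the score law lie in $\mathcal P_t^{2\eta}$. Then $\mathbb E|Y_i|\ge1-2\eta$ and the power is at most $1+2\eta$, so $\mathbb E|Y-\operatorname{sign}Y|^2=O(\eta)$. The law of $(\tau,\operatorname{sign}Y)$ is within $O(\eta)$ of $\mathcal S_t$. On all but a vanishing fraction of the edges, the first two moments are therefore close to those of a $\pm1$ pair.

Apply the same roundings with $u_v$ clipped to $[-1,1]$. Their output law on an edge is continuous in the moments at the moments of any $\pm1$ pair. This includes a vanishing variance, because the mean then tends to $\pm1$. By compactness, the additional error tends to zero with $\eta$, uniformly over systems. Apply Theorem 8(1) with promise $\mathcal P_t^\eta$ and slack $\eta$.

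**Corollary 10, part 3.** Take one edge on two profiles, with zero means and unit vectors of inner product $1-2t$. Let $Y$ be a pair of uniform signs that disagree with probability $t$.

A rounding specifies two subsets of $\mathbb R^N$, evaluated at $(1-2t)$-correlated standard Gaussian vectors. By Borell's theorem [6, 29], parallel halfspaces minimize the disagreement among sets of given Gaussian measures. This is the geometric obstruction used for Max-Cut in [16]. When both measures are $1/2$, the minimum is
$$\frac1\pi\arccos(1-2t)=\frac2\pi\arcsin\sqrt t,$$
and it is continuous in the measures. Thus $\operatorname{Det}(\mathcal M)$ has positive distance from $\mathcal S_{t''}$, and Theorem 8(3) applies. ∎
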